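\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Vc}{\mathcal V}

\begin{document}

\title{Nuclear norm recovery of tensors using a variance computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of Gaussian measurements needed to recover a tensor by nuclear norm minimization is governed by the mean squared distance from a Gaussian tensor to a cone of subgradients. Chr\'etien and Wei stated an explicit bound on this quantity for orthogonally decomposable tensors of order three. We give a short proof of their bound that uses only the matrix singular value decomposition, convexity, and the variances of the entries of $HH^T$ for a Gaussian matrix $H$. The proof gives a slightly smaller bound, covers every tensor of low multilinear rank, and avoids an incorrect step in the original argument.
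\end{abstract}

\section{Introduction}

\subsection{Background}
A common way to recover a low rank tensor from linear measurements is to minimize the average $\|\cdot\|_*$ of the nuclear norms of its matricizations. For Gaussian measurements, the error at a signal $\Xc^\#$ is controlled by
\[
\Delta(\Xc^\#)=\E\inf_{\tau\ge0}\mathrm{dist}_F^2\big(\Gc,\tau\,\partial\|\Xc^\#\|_*\big),
\]
where $\Gc$ is a standard Gaussian tensor; see \cite{CRPW,ALMT,Tropp}. The main result of Chr\'etien and Wei \cite[Section 4]{CW} is that, if $\Xc^\#\in\R^{n_1\times n_2\times n_3}$ is orthogonally decomposable with $r$ terms, then
\begin{equation}\label{cw}
\begin{split}
\Delta(\Xc^\#)\le{}& r^3+r+3r(n_1+n_2+n_3-3r)\\
&+r(n_1n_2+n_2n_3+n_1n_3)-r^2(n_1+n_2+n_3).
\end{split}
\end{equation}
For $n\times n\times n$ tensors, the order $rn^2$ goes back to Tomioka et al.\ \cite{TSHK}, and Mu et al.\ \cite{MHWG} showed that it cannot be improved in general.

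The argument of \cite{CW} is the only one we know of for \eqref{cw}. It has two ingredients. The first is a family of tensor subgradients, derived from a conjugacy formula and from the equality case of a von Neumann inequality for tensors \cite{CWvN}. The second is a bound on the mean squared operator norm of a Gaussian tensor, which comes from Slepian's lemma and the Gaussian Poincar\'e inequality; see \cite[Lemma 4.1]{CWs} and \cite[Section 4.4]{Tropp}. The first ingredient is in fact incorrect for the norm defined in \cite{CW} (Remark~\ref{gap}).

The purpose of this note is to prove \eqref{cw} without either ingredient. We work with one matricization at a time. Instead of estimating the largest singular value of a Gaussian matrix, we truncate its singular values at a fixed level and bound the loss by a variance. We then average the three resulting subgradients.

The block form of our matrix subgradients is due to Watson \cite{Watson}, and we use it as in \cite{CRPW,Tropp}. Truncation at a fixed level appears in \cite{ALMT,OTH}, where its effect is computed asymptotically from the limiting singular value distribution. Our contribution is the observation that a variance suffices in every dimension, together with the choice of levels and weights that leads to \eqref{cw}.

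\subsection{Notations}
For arrays of the same size, $\langle\cdot,\cdot\rangle$ is the entrywise scalar product, $\|\cdot\|_F$ the associated norm and $\mathrm{dist}_F$ the associated distance. An array is \emph{standard Gaussian} if its entries are independent $\mathcal N(0,1)$ variables. We write $[x]_+=\max\{x,0\}$.

The subdifferential $\partial f(x)$ of a convex function $f$ is the set of all $y$ such that $f(z)\ge f(x)+\langle y,z-x\rangle$ for every $z$. When $f$ is a norm, this says that
\begin{equation}\label{sub}
\langle y,z\rangle\le f(z)\quad\text{for all $z$, with equality at $z=x$.}
\end{equation}
For a matrix $X$, we denote by $\|X\|$ its largest singular value and by $\|X\|_*$ the sum of its singular values. Since $\langle Y,Z\rangle\le\|Y\|\,\|Z\|_*$, we have $Y\in\partial\|X\|_*$ as soon as $\|Y\|\le1$ and $\langle Y,X\rangle=\|X\|_*$.

\section{Basics on tensors}

\subsection{Tensor norms}
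Given a mode $d\in\{1,2,3\}$, we always call the other two modes $j$ and $k$. The matricization $\Xc_{(d)}$ of $\Xc\in\R^{n_1\times n_2\times n_3}$ is the $n_d\times n_jn_k$ matrix whose $i$th row lists the entries of $\Xc$ with $d$th index $i$. Matricization preserves scalar products. As in \cite{CW}, the nuclear norm and the operator norm are
\[
\|\Xc\|_*=\frac13\sum_{d=1}^3\|\Xc_{(d)}\|_*,
\qquad
\|\Xc\|=\max_{\|u\|_2=\|v\|_2=\|w\|_2=1}\langle\Xc,u\otimes v\otimes w\rangle .
\]
The tensor operator norm appears only in the closing remarks.

\subsection{Orthogonally decomposable tensors}
\begin{definition}
A tensor is \emph{orthogonally decomposable} (ODEC) with $r\ge1$ terms if it can be written as
\[
\Xc=\sum_{i=1}^r\alpha_i\,u_i^{(1)}\otimes u_i^{(2)}\otimes u_i^{(3)},
\]
with all $\alpha_i>0$ and with $u_1^{(d)},\dots,u_r^{(d)}$ orthonormal for each $d$.
\end{definition}
In this case $r\le\min_d n_d$, and each $\Xc_{(d)}$ has rank $r$, with nonzero singular values $\alpha_1,\dots,\alpha_r$. Our proof uses only the rank.

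\section{Two results on matrices}

\subsection{A technical prerequisite: truncating a Gaussian matrix}
The following lemma is all we need to know about singular values of random matrices. It holds trivially for an empty matrix.

\begin{lemma}\label{trunc}
Let $H$ be a standard Gaussian $p\times q$ matrix, and let $\varepsilon,\tau>0$ satisfy $\varepsilon\ge\frac12(p+1)\sqrt q$ and $\tau^2\ge q+\varepsilon$. Let $W$ be obtained from $H$ by replacing each singular value $\sigma$ with $\min\{\sigma,\tau\}$. Then
\[
\E\langle H,W\rangle\ \ge\ \E\|W\|_F^2\ \ge\ pq-\varepsilon .
\]
\end{lemma}

\begin{proof}
The first inequality holds because $\sigma\min\{\sigma,\tau\}\ge\min\{\sigma,\tau\}^2$. For the second, let $\mu_1,\dots,\mu_p$ be the eigenvalues of $HH^T$. From $(y-2\varepsilon)^2\ge0$ we get the classical bound $[y-\varepsilon]_+\le y^2/(4\varepsilon)$, and so
\[
\|H\|_F^2-\|W\|_F^2=\sum_{i=1}^p[\mu_i-\tau^2]_+
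\le\sum_{i=1}^p\frac{(\mu_i-q)^2}{4\varepsilon}
=\frac{\|HH^T-qI\|_F^2}{4\varepsilon}.
\]
The entries of $HH^T-qI$ are centered, with variance $2q$ on the diagonal and $q$ elsewhere. The right-hand side therefore has mean $p(p+1)q/(4\varepsilon)\le\varepsilon$, while $\E\|H\|_F^2=pq$.
\end{proof}

\subsection{A subgradient for low rank matrices}
Placing $W$ in a corner of a block matrix gives a subgradient that is well correlated with a Gaussian matrix.

\begin{proposition}\label{matrix}
Let $X\in\R^{a\times b}$ have rank at most $r$, where $1\le r\le\min\{a,b\}$. Let $G$ be a standard Gaussian $a\times b$ matrix, and let $\tau>0$ satisfy
\[
\tau^2\ge a+b-r+\tfrac12(a-r+1)\sqrt b .
\]
Then there is $Y=Y(G)\in\partial\|X\|_*$ such that, for all $t\in[0,1]$,
\[
\E\|G-t\tau Y\|_F^2\le(1-t)^2ab+2tr\tau^2 .
\]
\end{proposition}

\begin{proof}
By the singular value decomposition and orthogonal invariance, we may assume that $X$ is diagonal, nonnegative, and zero outside its upper left $r\times r$ block. Let $H$ be the lower right $(a-r)\times(b-r)$ block of $G$. Take $W$ from Lemma~\ref{trunc}, with $\varepsilon=\tau^2-(a+b-r)$, and set
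\[
Y=\begin{pmatrix}I_r&0\\0&W/\tau\end{pmatrix}.
\]
Then $\|Y\|\le1$ and $\langle Y,X\rangle=\|X\|_*$, so $Y\in\partial\|X\|_*$. Since $r\ge1$, the lemma gives
\[
\E\langle H,W\rangle\ge\E\|W\|_F^2\ge ab-r(a+b-r)-\varepsilon\ge ab-r\tau^2 .
\]
The upper left block of $G$ has mean zero. Hence
\begin{align*}
\E\|G-t\tau Y\|_F^2
&=ab-2t\,\E\langle H,W\rangle+t^2\,\E\|W\|_F^2+t^2r\tau^2\\
&\le ab-(2t-t^2)(ab-r\tau^2)+t^2r\tau^2\\
&=(1-t)^2ab+2tr\tau^2 .\qedhere
\end{align*}
\end{proof}

\section{Application to tensor recovery from Gaussian measurements}
Suppose that we observe $y=\Phi(\Xc^\#)+\xi$, where $\Xc^\#\ne0$, the linear map $\Phi:\R^{n_1\times n_2\times n_3}\to\R^m$ has a standard Gaussian matrix, and $\|\xi\|_2\le\eta$. Let $\hat\Xc$ solve
\[
\min_{\Xc}\|\Xc\|_*\quad\text{subject to}\quad\|\Phi(\Xc)-y\|_2\le\eta .
\]
As in \cite{CW}, a general result converts any bound on $\Delta(\Xc^\#)$ into an error bound. It plays no part in the proof of \eqref{cw}.

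\begin{theorem}[{\cite[Corollary 3.5 and Proposition 4.5]{Tropp}}]\label{tropp}
For every $s\ge0$, with probability at least $1-e^{-s^2/2}$,
\[
\|\hat\Xc-\Xc^\#\|_F\le\frac{2\eta}{\big[\sqrt{m-1}-\sqrt{\Delta(\Xc^\#)}-s\big]_+}.
\]
\end{theorem}

We now state and prove the bound on $\Delta(\Xc^\#)$.

\begin{theorem}\label{main}
Let $1\le r\le\min_d n_d$ and $n=\max_d n_d$. If the three matricizations of $\Xc^\#\in\R^{n_1\times n_2\times n_3}$ have rank at most $r$, then
\begin{equation}\label{new}
\Delta(\Xc^\#)\le n_1n_2n_3-(n_1-r)(n_2-r)(n_3-r)+3r(n-r).
\end{equation}
In particular, \eqref{cw} holds for every ODEC tensor with $r$ terms.
\end{theorem}

\begin{proof}
Put $N=n_1n_2n_3$ and
\[
x_d=1-\frac r{n_d},\qquad t=\sqrt{x_1x_2x_3},\qquad
\tau_d^2=n_d+n_jn_k-r+\tfrac14(n_d-r+1)(n_j+n_k).
\]
Because $n_j+n_k\ge2\sqrt{n_jn_k}$, Proposition~\ref{matrix} applies to $\Xc^\#_{(d)}$, $\Gc_{(d)}$ and $\tau_d$. Let $\Yc_d$ be the tensor whose mode-$d$ matricization is the resulting subgradient. Averaging the three inequalities \eqref{sub} shows that
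\[
\Yc=\tfrac13(\Yc_1+\Yc_2+\Yc_3)\in\partial\|\Xc^\#\|_* .
\]
Let $h$ be the harmonic mean of $\tau_1,\tau_2,\tau_3$. The weights $\lambda_d=h/(3\tau_d)$ sum to one, and
\[
\Gc-th\Yc=\sum_d\lambda_d(\Gc-t\tau_d\Yc_d).
\]
Moreover $\sum_d\lambda_d\tau_d^2=h\cdot\frac13\sum_d\tau_d\le\frac13\sum_d\tau_d^2$, since the harmonic and arithmetic means are both at most the quadratic mean. Convexity of $\|\cdot\|_F^2$ and Proposition~\ref{matrix} now give
\begin{equation}\label{avg}
\Delta(\Xc^\#)\le\E\|\Gc-th\Yc\|_F^2\le(1-t)^2N+2t\cdot\frac r3\sum_d\tau_d^2 .
\end{equation}

It remains to evaluate the last sum. We have $rn_jn_k=N(1-x_d)$ and $r(n_d-r)n_j=Nx_d(1-x_k)$, so that
\[
r\tau_d^2=N\Big(1-\frac{x_d}2-\frac{x_d(x_j+x_k)}4\Big)+r\Big(n_d-r+\frac{n_j+n_k}4\Big).
\]
Averaging over $d$ and using $x_d+x_jx_k\ge2t$, we obtain
\[
\frac r3\sum_d\tau_d^2\le N\Big(1-\frac16\sum_d(x_d+x_jx_k)\Big)+\frac32rn\le N(1-t)+\frac32rn .
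\]
Thus \eqref{avg} yields $\Delta(\Xc^\#)\le N-t^2N+3rtn$. Since $t^2N=\prod_d(n_d-r)$ and $t\le(1-r/n)^{3/2}\le1-r/n$, this proves \eqref{new}.

Finally, \eqref{new} implies \eqref{cw} because
\[
N-\prod_d(n_d-r)=r^3+r(n_1n_2+n_2n_3+n_1n_3)-r^2(n_1+n_2+n_3)
\]
and $n-r\le n_1+n_2+n_3-3r$.
\end{proof}

When $n_1=n_2=n_3=n$, Theorems~\ref{tropp} and~\ref{main} show that, with probability at least $1-e^{-s^2/2}$,
\[
\|\hat\Xc-\Xc^\#\|_F\le\frac{2\eta}{\big[\sqrt{m-1}-\sqrt{r^3+3r(n+1)(n-r)}-s\big]_+}.
\]
This implies the final error bound of \cite{CW}, which has the larger quantity $r^3+r+9r(n-r)+3rn(n-r)$ in place of the second square root.

\begin{remark}\label{gap}
The proof in \cite{CW} uses the claim that $\sum_i u_i^{(1)}\otimes u_i^{(2)}\otimes u_i^{(3)}+\Vc$ belongs to $\partial\|\Xc^\#\|_*$ whenever $\|\Vc\|\le1$ and, for each $d$, the columns of $\Vc_{(d)}$ are orthogonal to all the $u_i^{(d)}$. Here is a counterexample in $\R^{3\times3\times3}$. Take $\Xc^\#=e_3\otimes e_3\otimes e_3$ and define $\Vc$ by
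\[
\langle\Vc,u\otimes v\otimes w\rangle=\mathrm{Re}\,\big[(u_1+\mathrm iu_2)(v_1+\mathrm iv_2)(w_1+\mathrm iw_2)\big].
\]
Then $\|\Vc\|=1$. Each $\Vc_{(d)}$ has two orthogonal rows of length $\sqrt2$ and a zero third row. Hence $\langle\Xc^\#+\Vc,\Vc\rangle=4>2\sqrt2=\|\Vc\|_*$, which violates \eqref{sub}. Theorem~\ref{main} shows that \eqref{cw} is nevertheless true as stated.
\end{remark}

\begin{remark}
The name ``nuclear norm'' is also given to $\|\Xc\|_\pi=\max_{\|\Zc\|\le1}\langle\Xc,\Zc\rangle$, for instance in \cite{CWs}; see \cite{GJL} for its subdifferential. At an ODEC tensor, our proof covers this norm too. Indeed $\|\Yc_d\|\le\|(\Yc_d)_{(d)}\|\le1$, so $\|\Yc\|\le1$, and $\langle\Yc,\Xc^\#\rangle=\sum_i\alpha_i\ge\|\Xc^\#\|_\pi$. Therefore $\Yc\in\partial\|\Xc^\#\|_\pi$, and \eqref{cw} holds under either definition.
\end{remark}

\end{document}
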